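\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Wins}{\operatorname{Wins}}
\newcommand{\KL}{\operatorname{KL}}

\title{Online Convex Optimization with Best-of-Three Feedback}
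\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that learns from preferences must decide how many candidates to show. We prove that in adversarial online convex optimization, going from two candidates to three can reduce the minimax regret from $\sqrt T$ to a constant. The learner sees only which of its points has the smallest loss, no link function is assumed, and every point shown is charged. For convex Lipschitz losses in $d$ dimensions with a common minimizer, noiseless duels have minimax regret $\Theta(\sqrt{dT})$. One best-of-three choice per round, of which our algorithm reads a single bit, gives regret $\mathcal O(d^2)$ at every horizon. With at most $C$ exceptional rounds and $N$ random answers in expectation, the bound is $\mathcal O(d^2+C+\sqrt{dN})$. For unrestricted convex losses, sublinear regret is impossible. There the same update matches any fixed comparator, up to $\epsilon$, in an $\Omega(1/d)$ fraction of the rounds of every interval of length at least a constant times $d^3\log(2/\epsilon)$. This fraction is optimal up to logarithmic factors among learners that make polynomially many queries, even with exact gradients.
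\end{abstract}

\section{Introduction}

Systems that learn from people usually ask for a favorite instead of a score. This is how feedback is gathered for search engines \citep{yue2009} and for aligning language models \citep{ouyang2022}. The candidates come from a continuous parameter, respondents have different losses, and each respondent may be available for only one question.

\citet{lu2026} formalize this situation as adversarial online convex optimization (OCO) with one duel per round. They assume a link whose slope at the origin is known, nonzero and shared by all rounds, so that the frequency of wrong answers encodes the size of a loss difference. They obtain $\mathcal O(T^{3/4})$ regret for convex losses and $\widetilde{\mathcal O}(\sqrt T)$ for smooth strongly convex losses. They leave larger comparison sets and other preference models open. For a fixed objective, larger sets help little: a choice among $k$ points speeds up smooth strongly convex optimization by at most a factor of order $\log k$ \citep{saha2024}. One would therefore expect a third candidate to be worth a constant factor. Appendix~\ref{app:related} reviews related work.

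Gradient feedback permits much more than $\sqrt T$ regret when respondents agree on the best decision, however much they disagree elsewhere. Variable-metric methods then have regret independent of the horizon \citep{cai2026,sakaue2026}. These methods read an entire gradient direction in each round, which costs at least order $d$ comparisons to recover. We ask:
\begin{center}
\emph{Can a single choice per round, with no link function, support the guarantees of variable-metric methods?}
\end{center}
The answer is no for two candidates and yes for three, and the reason is not the number of bits. A duel must name a winner even when the respondent has nothing new to teach. Such answers can be fair coin flips that hide the informative ones. Three points can be arranged so that one of them rarely wins unless the gradient lies in a direction where the learner is still uncertain. We build the \emph{Triple-to-Metric} (TTM) step on this observation. Table~\ref{tab:results} lists the results.

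\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Horizon-free regret from three points} (Section~\ref{sec:three}). For losses with a common minimizer, TTM has regret $\mathcal O(d^2)$ without smoothness or strong convexity. The bound has the optimal dependence on the numbers of corrupted and random answers.
\item \textbf{The minimax regret of duels} (Section~\ref{sec:two}). On the same class, noiseless duels have minimax regret $\Theta(\sqrt{dT})$ for $T\ge d\ge2$.
\item \textbf{A nearly optimal guarantee for arbitrary losses} (Section~\ref{sec:wins}). TTM has win rate $\Omega(1/d)$ against every comparator on all long intervals. No learner using $\operatorname{poly}(d)$ value and subgradient queries can guarantee more than $\mathcal O(\log^2d/d)$.
\end{itemize}

\paragraph{Technical Novelty.}
\begin{itemize}
\item \textbf{One bit with three uses:} The event that a designated point wins yields a gradient estimate and a rank-one metric estimate, and it is rare for gradients in directions already learned (Lemma~\ref{lem:selection}). Randomizing its threshold together with the step size makes the total estimation noise summable.
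\item \textbf{A potential that needs no localization:} In homogeneous coordinates, the comparator potential is a supermartingale even when the comparator lies far outside the current ellipsoid (Lemma~\ref{lem:comparator}).
\item \textbf{Spiral losses:} Convex functions whose level curves are logarithmic spirals can share a unique minimizer while making every duel nearly a fair coin flip (Theorem~\ref{thm:duels}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Convex losses} & \textbf{Feedback} & \textbf{Guarantee} & \textbf{Result}\\
\midrule
Common minimizer & Subgradient & regret $\mathcal O(\sqrt d)$ on the ball & \citet{sakaue2026}\\
Common minimizer & Duel & regret $\Theta(\sqrt{dT})$ & Theorem~\ref{thm:duels}\\
Common minimizer & Best of three & regret $\mathcal O(d^2)$ & Theorem~\ref{thm:main}\\
$C$ exceptional rounds & Best of three, lapses & regret $\mathcal O(d^2+C+\sqrt{dN_T})$ & Theorem~\ref{thm:main}\\
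Arbitrary & Best of three, lapses & win rate $\Omega(1/d)$ & Theorem~\ref{thm:wins}\\
Arbitrary & $B$ first-order queries & win rate $\mathcal O(\log d\,\log(Bd)/d)$ & Theorem~\ref{thm:barrier}\\
\bottomrule
\end{tabular}
\caption{Guarantees without a link function. Regret is in units of $GD$, and $N_T$ is the expected number of lapses. The last row is an impossibility result.}
\label{tab:results}
\end{table}

\section{Preliminaries}

\paragraph{Online Setup and Assumptions.}
The domain $\K\subset\R^d$ is convex and compact, has diameter $D$, and contains the unit ball $\B_d$. An oblivious adversary chooses convex $G$-Lipschitz losses $f_1,f_2,\ldots$ on $\K$. Vector norms are Euclidean, $\Pi$ denotes Euclidean projection, and $z_\pm=\max\{\pm z,0\}$. We write $\E_t$ for expectation given the history before round $t$.

\paragraph{Choice Feedback.}
Duels and best-of-three choices are the cases $k=2$ and $k=3$ of the following oracle.

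\begin{definition}[Choice oracle]
In round $t$ the learner shows an ordered list $S_t$ of $k$ points of $\K$ and receives a position. The \emph{faithful} answer is the first position at which $f_t$ is smallest on the list. Two kinds of noise are allowed.
\begin{itemize}
\item With an unknown probability $\nu_t\le1/2$ a \emph{lapse} occurs, and the position is drawn from a distribution fixed in advance. Both draws are independent of everything else. We set $N_T=\sum_{t\le T}\nu_t$.
\item The adversary may designate in advance some rounds as \emph{corrupted}. In these the answer may depend arbitrarily on the history and on $S_t$.
\end{itemize}
The oracle is \emph{noiseless} if all $\nu_t$ vanish and no round is corrupted.
\end{definition}

\paragraph{Regret and Win Rate.}
As in \citet{lu2026}, all points shown are charged:
\[
\Regret(u,T)=\E\sum_{t=1}^T\Big[\frac1k\sum_{z\in S_t}f_t(z)-f_t(u)\Big].
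\]
A round is \emph{exceptional} for $u\in\K$ if it is corrupted or if $u$ does not minimize $f_t$ over $\K$. For an interval $I$ and a tolerance $\epsilon\in(0,1]$, we also count the rounds in which the whole list matches $u$:
\[
\Wins_\epsilon(u,I)=\E\,\#\Big\{t\in I:\ \max_{z\in S_t}f_t(z)\le f_t(u)+\epsilon GD\Big\}.
\]
The \emph{win rate} is $\Wins_\epsilon(u,I)/|I|$.

\begin{remark}[Why two benchmarks]\label{rmk:impossible}
Without a link, sublinear regret requires a restriction on the losses. On $[-1,1]$, draw each loss uniformly from $\{x,-x/2\}$ in one instance and from $\{x/2,-x\}$ in another. The feedback has the same law in both, for every $k$. The mean losses are $x/4$ and $-x/4$, so the regrets against $-1$ and $1$, respectively, add up to $T/2$.
\end{remark}

\section{TTM Framework}

Section~\ref{sec:step} defines one step of the method. Section~\ref{sec:selection} identifies the information in its feedback bit, and Section~\ref{sec:potentials} gives the potential inequalities used by both of our algorithms. Full proofs are in Appendices~\ref{app:technical}--\ref{app:potentials}. We have not optimized constants.

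\subsection{Triple-to-metric step}\label{sec:step}

Let $n=d+1$. Lift $z\in\K$ to $\bar z=(z/D,1)\in\R^n$, so that $\norm{\bar z}\le\sqrt2$. Let $\widehat\K=\{\rho\bar z:\rho\ge0,\ z\in\K\}$ be the closed convex cone over $\K$. The state consists of an invertible matrix $A\in\R^{n\times n}$ and a vector $y\in A\widehat\K\cap\B_n$. The \emph{initial state} is $(I_n,0)$.

\begin{algorithm}[ht]
\caption{Triple-to-Metric step $\mathrm{TTM}(\eta,\lambda,\tau)$}
\label{alg:step}
\begin{algorithmic}[1]
\Require State $(A,y)$, step size $0<\eta\le10^{-3}n^{-2}$, threshold $\lambda\ge0$, tolerance $0<\tau\le1$.
\State Write $A^{-1}y=\rho\bar w$ with $\rho\ge0$ and $w\in\K$, taking $w=0$ if $y=0$. Set $J=[\,I_d,\ -w/D\,]\in\R^{d\times n}$.
\State Set $r=\tau/(1+\op A)$ and draw $x$ uniformly from $(1-r)w+\frac r2\B_d$.
\State Draw independent $Z,Z'\sim\mathcal N(0,I_n)$ and $Z''\sim\mathcal N(0,I_d)$, and set
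\[
V=JA^{-1}Z,\qquad U=JA^{-1}Z'+\lambda Z'',\qquad
h^\pm=\frac{r\tau^2}{4d}\cdot\frac{-V\pm U}{\norm U+\norm V}.
\]
\State Show $(x+h^+,\,x+h^-,\,x)$. Set $o=1$ if the third position is returned, and $o=0$ otherwise.
\State If $o=1$, replace the state by $(A^+,y^+)$, where $\kappa=1+\eta+50n\eta^2$ and
\[
A^+=\kappa^{-1}(I_n+\eta ZZ^\top)A,\qquad y^+=\Pi_{A^+\widehat\K\cap\B_n}(y+2\eta Z).
\]
\end{algorithmic}
\end{algorithm}

\paragraph{A silent default.}
For a linear loss, $x$ wins exactly when $V$ is a descent direction whose effect exceeds that of $U$. The isotropic part $\lambda Z''$ makes this unlikely once the covariance of $V$ is small along the gradient. The state is then usually left untouched. A step requires linear algebra and at most one convex projection.

\subsection{Selection law}\label{sec:selection}

Fix the state, the parameters and the loss $f$. Almost surely $f$ is differentiable at $x$. Let $g=\nabla f(x)/\norm{\nabla f(x)}$, with $g=0$ if the gradient vanishes. Define
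\[
q=-A^{-\top}J^\top g,\qquad Q=\norm q,\qquad a=q/Q\ \ (\text{if }g\ne0),\qquad
o^*=\mathbf 1\{\ip qZ>|\ip gU|\}.
\]
Since $J\bar u=(u-w)/D$, a comparator $u\in\K$ has \emph{gap}
\begin{equation}\label{eq:gap}
\Delta:=\ip q{A\bar u}=\ip g{w-u}/D.
\end{equation}

\begin{lemma}[Selection law]\label{lem:selection}
The following hold for Algorithm~\ref{alg:step}.
\begin{enumerate}
\item[(i)] The three points are feasible, and a faithful answer satisfies $\Prob(o\ne o^*)\le\tau^2$.
\item[(ii)] Every point $z$ shown satisfies $f(z)-f(u)\le GD(\Delta_++2\tau)$. If $g\ne0$, then $\ip ay=0$ and $1\le\norm{A^\top q}\le\sqrt2$. If also $f(u)\le f(x)$, then $\Delta/Q\ge-\tau$.
\item[(iii)] Condition on $x$ with $g\ne0$. The probability $\omega(Q,\lambda)$ of $o^*=1$ is at most $\min\{1,Q/\lambda\}$, and it is at least $1/6$ when $\lambda\le Q$. Given also $o^*=1$,
\begin{equation}\label{eq:moments}
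\E Z=m_1a,\qquad \E ZZ^\top=I_n+m_2aa^\top,\qquad
\sup_{\norm v\le1}\E\ip Zv^4\le8,\qquad \E\norm Z^6\le14n^3,
\end{equation}
where $m_1\in[1,3/2]$ and $m_2\in[1/2,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof outline]
Convexity gives one implication between a comparison and its linearization. Near-exchangeability of $x$ and $x+h^\pm$ shows that the converse rarely fails. The event $o^*=1$ is a wedge for a planar Gaussian, and polar coordinates give \eqref{eq:moments}.
\end{proof}

We call the conditional law in (iii) the \emph{selected law}. When a lapse causes an update, $Z$ is standard Gaussian and satisfies \eqref{eq:moments} with $m_1=m_2=0$.

\subsection{Comparator and metric potentials}\label{sec:potentials}

For $u\in\K$, set
\[
p=A\bar u,\qquad v=p/\norm p,\qquad \Psi=\norm p\,\big(1+\norm{y-v}^2\big).
\]
Thus $\Psi\ge\norm p$, and $\Psi\le3$ in the initial state. Let $\Psi^+$ be its value at $(A^+,y^+)$.

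\begin{lemma}[Comparator potential]\label{lem:comparator}
There is a function $\Xi$ of $Z$, determined by the state, $u$ and $\eta$, such that $\Psi^+\le\Psi+\Xi$ and:
\begin{enumerate}
\item[(i)] under the standard Gaussian law, $\E\Xi\le0$ and $(\E\Xi^2)^{1/2}\le20\eta\Psi$;
\item[(ii)] under the selected law, $\E\Xi\le-\frac\eta2\,\Delta_+/Q+9\eta\,\Delta_-/Q$.
\end{enumerate}
\end{lemma}

The term $50n\eta^2$ in $\kappa$ pays for the noise in $\Psi$, but it enlarges the ellipsoid $A^{-1}\B_n$. To track this effect, take a scalar $\beta>0$ and define the discounted matrices
\[
\Gamma=\beta(A^\top A)^{-1},\qquad \Gamma^+=\beta e^{-3000n\eta^2}\big((A^+)^\top A^+\big)^{-1}.
\]
Let $b(\Gamma)=\tr[(I_n-\Gamma/2)^{-1}]$ if $\Gamma\prec2I_n$, and $b(\Gamma)=\infty$ otherwise.

\begin{lemma}[Metric potentials]\label{lem:metric}
Always $((A^+)^\top A^+)^{-1}\preceq e^{4\eta}(A^\top A)^{-1}$. Under the selected law, and under the standard Gaussian law with $m_2=0$:
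\begin{enumerate}
\item[(i)] $\E\tr[(\Gamma^+)^\zeta]\le\tr[\Gamma^\zeta]-2m_2\zeta\eta\,(\beta Q^2/2)^\zeta$ for every $\zeta\in(0,1]$;
\item[(ii)] if $b(\Gamma)\le40n$, then $\E\,b(\Gamma^+)\le b(\Gamma)$.
\end{enumerate}
\end{lemma}

\paragraph{Why homogeneous coordinates.}
Let $s=\ip av$. Stretching along $a$ increases $\norm p$ at a rate proportional to $s^2$, while moving $y$ decreases $\Psi$ at a rate proportional to $s$. Because $|s|\le1$, the second effect dominates whenever $s\ge0$. No event confining $u$ to an ellipsoid is needed, which allows a bound in expectation over an unlimited horizon.

\section{Consequences of TTM: Three Points versus Two}

\subsection{Best of three: horizon-free regret}\label{sec:three}

Algorithm~\ref{alg:main} draws a new threshold in every round and takes smaller steps at smaller thresholds. It does not use $T$, $G$ or the lapse probabilities.

\begin{algorithm}[ht]
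\caption{Multiscale TTM}
\label{alg:main}
\begin{algorithmic}[1]
\Require Budget $C\ge0$.
\State Start from the initial state, with $\bar\eta=10^{-8}/(n^2+C)$.
\For{$t=1,2,\ldots$}
\State Draw $\xi_t$ uniformly from $(0,1]$ and run $\mathrm{TTM}(\eta_t,\lambda_t,\tau_t)$ with $\eta_t=\bar\eta\xi_t$, $\lambda_t=\xi_t^4$, $\tau_t=1/(8t^2)$.
\State If $\op{A^{-1}}>4$, return to the initial state and halve $\bar\eta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret with best-of-three feedback]\label{thm:main}
There is an absolute constant $c$ with the following property. For every $T$, and every $u\in\K$ with at most $C$ exceptional rounds among the first $T$, Algorithm~\ref{alg:main} satisfies
\[
\Regret(u,T)\le c\,GD\big(d^2+C+\sqrt{dN_T}\big).
\]
In particular, with noiseless feedback and a common minimizer, taking $C=0$ gives regret at most $c\,GD\,d^2$ for all $T$.
\end{theorem}

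\begin{proof}[Proof outline]
Averaged over $\xi_t$, the signal in a round has order $\bar\eta Q^{1/2}$ and the noise has order $n\bar\eta^2Q^{3/4}$. Between restarts $Q$ is bounded, so Lemma~\ref{lem:comparator} limits the regret to $\mathcal O(GD/\bar\eta)$. Lemma~\ref{lem:metric}(i) with $\zeta=1/8$ bounds the expected sum of $Q_t^{3/4}$ by $\mathcal O(n/\bar\eta)$. The total noise is therefore $\mathcal O(n^2\bar\eta+n\bar\eta^2N_T)$. Once this is small, Lemma~\ref{lem:metric}(ii) makes a restart unlikely. Appendix~\ref{app:main} has the details.
\end{proof}

Any comparator sequence has total loss at least $\sum_tf_t(u)-CGD$. The theorem therefore bounds static and dynamic regret as well. Its last two terms cannot be improved.

\begin{proposition}\label{prop:three-lower}
Let $\K=\B_d$ and $G=1$, and consider losses with a common minimizer. The worst-case regret of any best-of-three learner is at least $\lfloor d/9\rfloor/2$ with noiseless feedback and $T\ge d$, at least $C$ with $C\le T$ corrupted rounds, and at least $\sqrt{2dN_T}/8$ with $\nu_t\equiv1/2$ and $T\ge d$.
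\end{proposition}

\subsection{Duels: square-root regret}\label{sec:two}

The next lower bound holds however near or far apart the learner places its two points.

\begin{theorem}[Minimax regret of noiseless duels]\label{thm:duels}
Let $T\ge d\ge2$ and $\K=\B_d$. For every learner with one noiseless duel per round, there are convex $1$-Lipschitz losses with the same unique minimizer $u$ such that
\[
\Regret(u,T)\ge\sqrt{dT}/6.
\]
Conversely, on every domain, noiseless duels allow regret $\mathcal O(GD\sqrt{dT})$ for losses with a common minimizer.
\end{theorem}

\begin{proof}[Proof outline]
Hide $u$ on the sphere. Most losses are proportional to $\varrho e^{M\phi}$, in polar coordinates of a random planar projection centered at $u$. For large $M$ the angle decides every duel, and its orientation is a fair coin. The remaining losses are linear, and they occur at a rate of order $\sqrt{d/T}$, which is too low to locate $u$. Appendix~\ref{app:duels} proves the theorem and Proposition~\ref{prop:three-lower}.
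\end{proof}

\section{Arbitrary Losses and Win Rates}\label{sec:wins}

For unrestricted losses, Remark~\ref{rmk:impossible} rules out sublinear regret. One can still ask that no fixed alternative be preferred by an overwhelming majority. For convex preferences in $\R^d$, some point is defeated by no majority larger than $d/(d+1)$, and this fraction is sharp \citep{greenberg1979}. TTM reaches a win rate of the same order online, with one choice from each respondent.

\subsection{Win rate on every interval}

Given $\epsilon\in(0,1]$, set
\[
L=\log(48/\epsilon),\qquad \eta=10^{-8}n^{-2},\qquad H=\lceil12000\,nL/\eta\rceil=\mathcal O\big(d^3\log(2/\epsilon)\big).
\]
\emph{Block TTM} runs $\mathrm{TTM}(\eta,0,\epsilon/(4H))$ in every round and returns to the initial state after each block of $H$ rounds.

\begin{theorem}[Interval win rate]\label{thm:wins}
Allow lapses but no corrupted rounds. For arbitrary convex $G$-Lipschitz losses, every interval $I$ and every $u\in\K$, Block TTM satisfies
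\[
\Wins_\epsilon(u,I)\ge\frac{|I|-2H}{25000\,(d+1)}.
\]
\end{theorem}

\begin{proof}[Proof outline]
Only winning rounds can increase $\Psi$ in expectation. If a block has few of them, $\norm p$ stays polynomial in $1/\epsilon$, so $Q$ is not too small in the other rounds. Lemma~\ref{lem:metric}(i) shows that such rounds are unlikely to fill half of the block. See Appendix~\ref{app:wins}.
\end{proof}

\subsection{A matching barrier for every efficient learner}

On a finite set of alternatives, some lottery has win rate $1/2$ \citep{dudik2015}, so Greenberg's threshold does not by itself limit a randomized learner. The next theorem shows that improving on $1/d$ by a polynomial factor requires superpolynomially many queries.

\begin{theorem}[Query lower bound]\label{thm:barrier}
Let $d\ge2$, $\K=[-1,1]^d$, $G=2\sqrt d$ and $\epsilon\le1/(8d^2)$. Suppose that after showing $S_t$, the learner may obtain values and subgradients of $f_1,\ldots,f_t$ at any points, and that it shows or queries at most $B$ points in total. Then there are convex $G$-Lipschitz losses, a choice of subgradients and $u\in\K$ with
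\[
\Wins_\epsilon(u,[1,T])\le\frac{2\lceil\log_2d\rceil\log(Bd)+2}{d}\;T.
\]
\end{theorem}

\begin{proof}[Proof outline]
Each respondent dislikes a few random coordinates, so a sparse point pleases almost everyone. A common convex penalty excludes sparse points, except along a hidden spike toward $u$. The learner is unlikely to query a point that reveals the spike. See Appendix~\ref{app:barrier}.
\end{proof}

Values can simulate rankings of any length under any link. Theorem~\ref{thm:barrier} therefore applies to all such feedback.

\section{Conclusion}

For adversarial convex losses with a common minimizer, three is the smallest number of candidates that permits regret independent of the horizon in dimension $d\ge2$. For arbitrary losses, three candidates already give the best win rate available to a query-efficient learner, up to logarithms.

Our upper bounds use closely spaced candidates. They tolerate lapses, but they do not cover a Bradley--Terry link of fixed temperature, under which such comparisons carry almost no signal. We leave open the dimension dependence between $d$ and $d^2$, adaptation to an unknown budget $C$, and the best win rate attainable with duels.

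\appendix

\section{Related Works}\label{app:related}

\paragraph{Convex Optimization from Comparisons.}
\citet{yue2009} and \citet{kumagai2017} bound regret for a fixed objective under a link, and \citet{lu2026} allow adversarial losses. Optimization of a fixed objective from signs or choices is studied by \citet{jamieson2012}, \citet{bergou2020}, \citet{saha2021,saha2024} and \citet{scheinberg2026}. With a fixed objective, a choice among three points can be replaced by two successive duels. Our separation arises because the loss changes between them. The upper bound in Theorem~\ref{thm:duels} uses the normalized gradient estimate of \citet{saha2021}.

\paragraph{Pairs and Triples under Heterogeneity.}
\citet{ge2026} recover first and second moments of a population of linear utilities from one and two comparisons per voter, respectively. The second-moment formula in \eqref{eq:moments} is of this kind. \citet{chidambaram2025} and \citet{cherapanamjeri2025} show that triples identify preference models that pairs do not. These results concern estimation of a fixed population, whereas ours concern regret against adversarial nonlinear losses. For an explicitly given point set, \citet{cherapanamjeri2024} computes a point of Tukey depth $\Omega(1/d)$ in polynomial time, an offline relative of Theorem~\ref{thm:wins}.

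\paragraph{Variable-Metric Methods.}
When each cutting direction is observed, \citet{gollapudi2021} obtain $\mathcal O(d\log T)$ regret, and \citet{cai2026} and \citet{sakaue2026} give efficient horizon-free methods. Our use of a bounded trace potential in place of a log-determinant follows this recent line of work. Combining perceptron steps with stretches of a cone is the idea of the rescaled perceptron \citep{dunagan2008}. Rank-one updates along successful Gaussian trials are familiar from evolution strategies \citep{hansen2001}. Perturbing the base point to make a convex function locally linear appears in \citet{lee2018}, and Lemma~\ref{lem:linear} is an ordinal version. Lemma~\ref{lem:metric}(ii) adapts the barrier method of \citet{batson2012}, in the randomized form of \citet{srivastava2013}.

\section{Technical Lemmas}\label{app:technical}

\paragraph{Ordinal Linearization.}
The first lemma needs neither smoothness nor a lower bound on the gradient.

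\begin{lemma}\label{lem:linear}
Let $x$ be uniform on a ball of radius $R$ in $\R^d$. Let $h$ be independent of $x$ and distributed as $-h$, with $\norm h\le\delta\le R$. If $f$ is convex on a neighborhood of the concentric ball of radius $R+\delta$, then the events
\[
\{f(x+h)>f(x)\}\qquad\text{and}\qquad\{\ip{\nabla f(x)}h>0\}
\]
differ with probability at most $d\delta/R$.
\end{lemma}

\begin{proof}
By convexity the second event is contained in the first. For fixed $h$, the laws of $x+h$ and $x$ are within total variation distance $1-(1-\delta/R)^d\le d\delta/R$. Apply this to the set $\{z:f(z)>f(z-h)\}$ and average over $h$:
\[
\Prob\big(f(x+h)>f(x)\big)\le\Prob\big(f(x)>f(x-h)\big)+d\delta/R.
\]
By convexity again, $f(x)>f(x-h)$ implies $\ip{\nabla f(x)}h>0$. The probabilities of the two nested events thus differ by at most $d\delta/R$.
\end{proof}

\paragraph{Locating a Hidden Direction.}
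The regret lower bounds share the following standard estimate.

\begin{lemma}\label{lem:info}
Let $u$ be uniform on the unit sphere of $\R^d$. Let a transcript have law $P_u$ given $u$, where $\KL(P_u\|P_0)\le d/8$ for almost every $u$ and some fixed law $P_0$. Then $\E\ip u{\hat x}\le1/2$ for every function $\hat x\in\B_d$ of the transcript.
\end{lemma}

\begin{proof}
The even moments of a coordinate of $u$ are at most those of $\mathcal N(0,1/d)$. Hence $\E e^{(d/2)\ip uz}\le e^{d/8}$ for fixed $z\in\B_d$. The Donsker--Varadhan inequality, with the product of the uniform law and $P_0$ as reference, gives $\frac d2\E\ip u{\hat x}\le\frac d8+\frac d8$.
\end{proof}

\section{Proof of Lemma~\ref{lem:selection}}\label{app:selection}

\begin{proof}
(i) We have $\norm{h^\pm}\le r\tau^2/(4d)\le r/4$. Each point shown is $(1-r)w+rz$ with $\norm z\le3/4$, so it lies in the interior of $\K$ and within $rD$ of $w$. Each of $h^\pm$ is symmetric and independent of $x$.

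A faithful answer has $o=1$ exactly when $f(x+h^\pm)>f(x)$ for both signs. Since $\ip qZ=-\ip gV$, we have $o^*=1$ exactly when $\ip g{h^\pm}>0$ for both signs. Lemma~\ref{lem:linear} with $R=r/2$ bounds the probability of each of the two discrepancies by $\tau^2/2$.

(ii) Convexity gives $f(x)-f(u)\le G\ip g{x-u}_+\le GD(\Delta_++r)$. The other two points add at most $Gr/4\le GD\tau$.

Suppose $g\ne0$. From $y=\rho A\bar w$ and $J\bar w=0$ we get $\ip qy=0$. Also
\[
\norm{A^\top q}^2=\norm{J^\top g}^2=1+\ip gw^2/D^2\in[1,2],
\]
so $Q\ge1/\op A$. If $f(u)\le f(x)$, then $\ip g{x-u}\ge0$. Hence $\Delta\ge-r$ and $\Delta/Q\ge-r\op A\ge-\tau$.

(iii) The variables $X_1=\ip aZ$ and $X_2=\ip gU/\sqrt{Q^2+\lambda^2}$ are independent standard Gaussians. Both are independent of $Z_\perp=Z-X_1a$. Write $(X_1,X_2)=R(\cos\phi,\sin\phi)$. Then $o^*=1$ exactly when $|\phi|<\theta$, where
\[
\theta=\arctan\frac{Q}{\sqrt{Q^2+\lambda^2}}\in(0,\pi/4].
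\]
Thus $\omega=\theta/\pi\le\min\{1,Q/\lambda\}$. If $\lambda\le Q$, then $\theta\ge\arctan(1/\sqrt2)>\pi/6$.

Conditioning on $o^*=1$ makes $\phi$ uniform on $(-\theta,\theta)$ and leaves $R$ and $Z_\perp$ unchanged. Therefore
\[
m_1=\E X_1=\sqrt{\frac\pi2}\,\frac{\sin\theta}{\theta}\in[1,3/2],\qquad
m_2=\E X_1^2-1=\frac{\sin2\theta}{2\theta}\in[1/2,1].
\]
We also have $\E X_1^2\le\E R^2=2$ and $\E X_1^4\le\E R^4=8$. For a unit vector $v$ with $s=\ip av$, this gives
\[
\E\ip Zv^4\le8s^4+12s^2(1-s^2)+3(1-s^2)^2\le8.
\]
Finally, $\norm Z^2\le R^2+\norm{Z_\perp}^2$. The right side is chi-squared with $n+1$ degrees of freedom, and its third moment is $(n+1)(n+3)(n+5)\le14n^3$.
\end{proof}

\section{Proofs of the Potential Inequalities}\label{app:potentials}

Throughout, $n\ge2$ and $\eta\le10^{-3}n^{-2}$, so $1\le\kappa\le1+2\eta$. By spectral decomposition and Cauchy--Schwarz, the fourth-moment bound in \eqref{eq:moments} gives, for positive semidefinite $B_1$ and $B_2$,
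\begin{equation}\label{eq:quartic}
\E\big[(Z^\top B_1Z)(Z^\top B_2Z)\big]\le8\tr B_1\,\tr B_2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:comparator}}

\begin{proof}
All quantities are homogeneous of degree one in $p$, so assume $p=v$ is a unit vector. Let $\tilde p=(I_n+\eta ZZ^\top)v$ and $\tilde y=y+2\eta Z$. The vector $\tilde p/\norm{\tilde p}$ belongs to $A^+\widehat\K\cap\B_n$, so projecting $\tilde y$ does not increase the distance to it. Hence
\[
\kappa\Psi^+\le\norm{\tilde p}\,(2+\norm{\tilde y}^2)-2\ip{\tilde y}{\tilde p}.
\]
Write $X=\ip Zv$, $Y=\ip Zy$, $S=\norm Z^2$ and $\alpha=2+\norm y^2\le3$. Then $\Psi=\alpha-2\ip yv$, and
\begin{align*}
\norm{\tilde p}&\le\tfrac12(1+\norm{\tilde p}^2)=1+\eta X^2+\tfrac12\eta^2SX^2,\\
2+\norm{\tilde y}^2&=\alpha+4\eta Y+4\eta^2S,\\
\ip{\tilde y}{\tilde p}&=\ip yv+\eta XY+2\eta X+2\eta^2SX.
\end{align*}
It follows that $\Psi^+\le\Psi+\Xi$, where $\Xi$ is defined by
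\begin{align*}
\kappa(\Psi+\Xi)&=\Psi+\eta\,(\alpha X^2+4Y-2XY-4X)+\mathcal R,\\
\mathcal R&=\eta^2\big(4S+4X^2Y+\tfrac\alpha2SX^2-4SX\big)+\eta^3SX^2(4+2Y+2\eta S).
\end{align*}

Under either law, \eqref{eq:moments}, \eqref{eq:quartic} and Cauchy--Schwarz give
\[
\E S\le2n,\qquad \E X^2|Y|\le4,\qquad \E SX^2\le8n,\qquad \E S|X|\le4n.
\]
The first part of $\mathcal R$ thus has mean at most $44n\eta^2$. Since $|X|,|Y|\le\sqrt S$, the second part is at most $8\eta^3(1+S^3)$ in absolute value, and has mean at most $120n^3\eta^3\le n\eta^2$. So $\E\mathcal R\le50n\eta^2\le50n\eta^2\Psi$.

Put $s=\ip av$. Because $\ip ay=0$,
\[
\E[\alpha X^2+4Y-2XY-4X]=\alpha(1+m_2s^2)-2\ip yv-4m_1s=\Psi+\alpha m_2s^2-4m_1s.
\]
The definition of $\kappa$ now yields
\[
\E\Xi\le\frac\eta\kappa\,(3m_2s^2-4m_1s).
\]
Under the standard Gaussian law the right side is zero. Under the selected law it is at most $-\eta s/2$ for $0\le s\le1$, and at most $9\eta|s|$ for $-1\le s<0$. Since $\norm p\,s=\Delta/Q$, this proves (ii) and the first claim of (i).

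For the second moment, let $Z$ be standard Gaussian. The $L^2$ norm of $\alpha X^2+4Y-2XY-4X$ is at most $5\sqrt3+8<17$. Also $|\mathcal R|\le14\eta^2(1+S^2)+8\eta^3(1+S^3)$. Since $\E S^{2j}\le(2j)!\,n^{2j}$, the $L^2$ norm of $\mathcal R$ is at most $\eta$. Dividing by $\kappa$ changes $\Psi$ by at most $2\eta\Psi$. As $\Psi\ge1$, the total is at most $20\eta\Psi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:metric}}

\begin{proof}
Let $W=I_n+2\eta ZZ^\top$, so that $(I_n+\eta ZZ^\top)^2\succeq W\succeq I_n$. Together with $\kappa^2\le e^{4\eta}$, this proves the first assertion.

Set $\mu=2\eta-2560n\eta^2\in[0,2\eta]$. Then
\[
\kappa^2e^{-3000n\eta^2}\le e^{2\eta-2900n\eta^2}\le e^{\mu-\mu^2/2}\le1+\mu.
\]
With $F=\sqrt\beta A^{-1}$ we obtain
\begin{equation}\label{eq:loewner}
\Gamma=FF^\top,\qquad \Gamma^+\preceq(1+\mu)FW^{-1}F^\top.
\end{equation}
The matrix $M=F^\top F$ has the same eigenvalues as $\Gamma$.

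(i) The map $X\mapsto\tr[X^\zeta]$ is concave on positive definite matrices, and $F^\top\Gamma^{\zeta-1}F=M^\zeta$. Its tangent inequality and \eqref{eq:loewner} give
\[
\tr[(\Gamma^+)^\zeta]\le\tr[\Gamma^\zeta]+\zeta\tr\big[M^\zeta\big((1+\mu)W^{-1}-I_n\big)\big].
\]
We have $W^{-1}\preceq I_n-2\eta ZZ^\top+4\eta^2\norm Z^2ZZ^\top$. By \eqref{eq:moments} and \eqref{eq:quartic},
\[
\E W^{-1}\preceq(1-2\eta+32n\eta^2)I_n-2\eta m_2aa^\top\preceq(1-\mu)I_n-2\eta m_2aa^\top.
\]
Hence $\E\tr[(\Gamma^+)^\zeta]\le\tr[\Gamma^\zeta]-2m_2\zeta\eta\,a^\top M^\zeta a$. Jensen's inequality and Lemma~\ref{lem:selection}(ii) finish this part:
\[
a^\top M^\zeta a\ge(a^\top M^{-1}a)^{-\zeta}=\big(\beta/\norm{A^\top a}^2\big)^\zeta\ge(\beta Q^2/2)^\zeta.
\]

(ii) Define the commuting matrices
\[
M_1=\tfrac{1+\mu}2M,\qquad R_0=(I_n-M/2)^{-1},\qquad R_1=(I_n-M_1)^{-1},\qquad P=R_1M_1R_1.
\]
Since $\tr R_0=b(\Gamma)\le40n$, we have $I_n-M/2\succeq I_n/(40n)$. On the other hand, $\mu M/2\preceq2\eta I_n\preceq I_n/(80n)$. Thus $R_0\preceq R_1\preceq2R_0$, and
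\[
\tr R_1\le80n,\qquad \tr R_1-\tr R_0=\tfrac\mu2\tr(R_1MR_0)\le\mu\tr P.
\]
The function $b$ is monotone, and $\frac{1+\mu}2FW^{-1}F^\top$ has the same eigenvalues as $W^{-1}M_1$. These are less than one because $W\succ M_1$. By \eqref{eq:loewner} and the Sherman--Morrison formula,
\[
b(\Gamma^+)\le n+\tr\big[(W-M_1)^{-1}M_1\big]=\tr R_1-\frac{2\eta Z^\top PZ}{1+2\eta Z^\top R_1Z}.
\]
Use $1/(1+z)\ge1-z$, $\E ZZ^\top\succeq I_n$ and \eqref{eq:quartic}. The mean of the fraction is at least
\[
2\eta\tr P-32\eta^2\tr P\,\tr R_1\ge\mu\tr P.
\]
Therefore $\E\,b(\Gamma^+)\le\tr R_0=b(\Gamma)$.
\end{proof}

\section{Proofs of the Regret Bounds}

Quantities from round $t$ carry the subscript $t$, and $A_t$ and $\Psi_t$ refer to the start of that round. The \emph{idealized run} uses the same randomness as the real run but replaces each faithful bit $o_t$ by $o_t^*$. By Lemma~\ref{lem:selection}(i), two such runs started from a common state ever differ with probability at most $\sum_t\tau_t^2$.

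\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $T$ and $u$. An \emph{epoch} is the stretch of rounds between two restarts, truncated at $T$. Condition on the history at the start of an epoch, and let $\bar\eta$ be its rate. Potentials after its last round are evaluated before the restart.

Within the epoch, $Q_t\le\sqrt2\op{A_t^{-1}}<6$. Given the history, $\xi_t$ is independent of $x_t$, and hence of $Q_t$ and $\Delta_t$. For $0<Q\le6$, Lemma~\ref{lem:selection}(iii) gives
\begin{align}
\int_0^1\xi\,\omega(Q,\xi^4)\,d\xi&\ge\frac{\min\{1,\sqrt Q\}}{12}\ge\max\Big\{\frac{\sqrt Q}{30},\frac Q{72}\Big\},\label{eq:signal}\\
\int_0^1\xi^2\,\omega(Q,\xi^4)\,d\xi&\le\int_0^\infty\xi^2\min\{1,Q\xi^{-4}\}\,d\xi=\frac43Q^{3/4}.\label{eq:noise}
\end{align}
If $g_t=0$, then $Q_t=\Delta_t=o_t^*=0$.

\medskip\noindent\textbf{Regret within an epoch.}
This step concerns the real run. Lemma~\ref{lem:comparator} gives $\Psi_{t+1}\le\Psi_t+o_t\Xi_t$. In an exceptional round,
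\[
\E_t\Psi_{t+1}\le\Psi_t+\E_t|\Xi_t|\le(1+20\bar\eta)\Psi_t.
\]
Consider any other round. Lapses contribute a nonpositive amount to $\E_t[o_t\Xi_t]$. The answer is faithful with probability at least $1/2$. In that case, replacing $o_t$ by $o_t^*$ changes the expectation by at most $20\bar\eta\tau_t\Psi_t$, by Cauchy--Schwarz. Since $u$ minimizes $f_t$, Lemma~\ref{lem:selection}(ii) gives $(\Delta_t)_-/Q_t\le\tau_t$. Lemma~\ref{lem:comparator}(ii) and \eqref{eq:signal} now yield
\[
\E_t[\Psi_{t+1}+1]\le(1+\tau_t)(\Psi_t+1)-\frac{\bar\eta}{288}\,\E_t(\Delta_t)_+.
\]
The product of all the factors $1+\tau_t$ and $1+20\bar\eta$ is at most $\exp(\sum_t\tau_t+20\bar\eta C)\le e$. Divide by the running product and telescope to the end of the epoch. Since initially $\Psi+1\le4$,
\begin{equation}\label{eq:epoch}
\E\sum_{\substack{t\text{ in the epoch}\\ t\text{ not exceptional}}}(\Delta_t)_+\le\frac{288\cdot4e}{\bar\eta}\le\frac{3200}{\bar\eta}.
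\end{equation}

\medskip\noindent\textbf{Probability of a restart.}
We claim that the epoch ends in a restart with probability at most $1/4$ whenever
\begin{equation}\label{eq:small}
3000\,n\bar\eta^2N_T\le1/100.
\end{equation}
Work in the idealized run. Let $\Lambda_t$ be the sum of $3000n\eta_s^2$ over the earlier uncorrupted rounds $s$ of the epoch in which the state was updated. Let $C_t\le C$ count its earlier corrupted rounds, and set
\[
\beta_t=\exp(-\Lambda_t-4\bar\eta C_t),\qquad \Gamma_t=\beta_t(A_t^\top A_t)^{-1}.
\]
In a corrupted round, $\Gamma_{t+1}\preceq\Gamma_t$ by the first assertion of Lemma~\ref{lem:metric}. In any other round, either nothing changes or $\Gamma_t$ becomes $\Gamma_t^+$ under one of the two laws covered by that lemma.

Let $\sigma$ be the first round with $\Lambda_{\sigma+1}>1$ or $b(\Gamma_{\sigma+1})>40n$, and let $\sigma=T$ if there is none. While neither event has occurred, $\beta_t\ge e^{-2}$ and $\Gamma_t\prec2I_n$. Then $\op{A_t^{-1}}^2\le2e^2<16$, so a restart requires one of the two events.

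By Lemma~\ref{lem:metric}(ii), $b(\Gamma_t)$, stopped after round $\sigma$, is a nonnegative supermartingale starting at $2n$. It exceeds $40n$ with probability at most $1/20$.

Next apply Lemma~\ref{lem:metric}(i) with $\zeta=1/8$, and use \eqref{eq:signal}. In an uncorrupted round $t\le\sigma$, the conditional mean of $\tr[\Gamma^{1/8}]$ decreases by at least
\[
\frac12\cdot\frac18\cdot\E_t\Big[\frac{\bar\eta\sqrt{Q_t}}{30}\Big(\frac{Q_t^2}{2e^2}\Big)^{1/8}\Big]\ge\frac{\bar\eta}{700}\,\E_tQ_t^{3/4}.
\]
This potential starts at $n$ and is nonnegative. The sum of $Q_t^{3/4}$ over these rounds therefore has mean at most $700n/\bar\eta$. By \eqref{eq:noise} and \eqref{eq:small},
\[
\E\Lambda_{\sigma+1}\le3000n\bar\eta^2\Big(N_T+\frac43\cdot\frac{700n}{\bar\eta}\Big)\le\frac1{100}+2.8\cdot10^6\,n^2\bar\eta<\frac1{20}.
\]
Markov's inequality bounds the probability of $\Lambda_{\sigma+1}>1$ by $1/20$. Adding $\sum_t\tau_t^2<1/50$ to return to the real run proves the claim.

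\medskip\noindent\textbf{Summing over epochs.}
Let $\bar\eta_j=2^{-j}10^{-8}/(n^2+C)$ be the rate of epoch $j\ge0$, and let $j_0$ be the first index satisfying \eqref{eq:small}. Then
\[
1/\bar\eta_{j_0}\le\max\big\{10^8(n^2+C),\ 1100\sqrt{nN_T}\big\}.
\]
Epoch $j_0+i$ begins by round $T$ with probability at most $4^{-i}$. Weighted by these probabilities, the bounds \eqref{eq:epoch} add up to at most $3\cdot3200/\bar\eta_{j_0}$. An exceptional round costs at most $GD$. Lemma~\ref{lem:selection}(ii) gives
\[
\Regret(u,T)\le GD\Big(\frac{9600}{\bar\eta_{j_0}}+C+2\sum_t\tau_t\Big),
\]
which is the stated bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:duels} and Proposition~\ref{prop:three-lower}}\label{app:duels}

For the lower bounds, draw $u$ uniformly from the unit sphere and let $\ell(x)=1-\ip ux$. On $\B_d$ this function is nonnegative and vanishes only at $u$. It suffices to bound the regret averaged over a random instance. Let $\hat x$ be the average of all points shown.

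\begin{proof}[Proof of Theorem~\ref{thm:duels}]
\textbf{The losses.}
For $M>0$, define on the closed upper half-plane
\[
F_M(\varrho\cos\phi,\varrho\sin\phi)=\frac{\varrho\,e^{M(\phi-\pi)}}{\sqrt{1+M^2}},\qquad \varrho\ge0,\quad 0\le\phi\le\pi.
\]
A function $\varrho\,\psi(\phi)$ has gradient norm $(\psi^2+\psi'^2)^{1/2}$, and its Hessian has eigenvalues $0$ and $(\psi+\psi'')/\varrho$. Hence $F_M$ is convex and $1$-Lipschitz. It vanishes only at the origin.

Let $\delta=\sqrt{d/(8T)}$. Independently in each round, take $f_t=\ell$ with probability $\delta$. Otherwise draw a uniform unit vector $e_t\perp u$ and take
\[
f_t(x)=F_M\big(\ip{e_t}x,\ \ell(x)\big).
\]
Since $e_t$ and $u$ are orthonormal, every loss is convex and $1$-Lipschitz, with unique minimizer $u$ and minimum $0$. The type of round $t$ is independent of $(u,S_t)$, so the mean regret is at least
\begin{equation}\label{eq:lower}
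\delta T\,\big(1-\E\ip u{\hat x}\big).
\end{equation}

\textbf{The limit $M\to\infty$.}
Fix the learner's internal randomness. Only finitely many pairs can then be shown. A line meets the sphere in at most two points. So for almost every $u$, none of the possible points equals $u$, and no possible pair of distinct points is collinear with $u$.

For such a pair $x\ne x'$, the vector
\[
\frac{x-u}{\ell(x)}-\frac{x'-u}{\ell(x')}
\]
is nonzero and orthogonal to $u$. Its inner product with $e_t$ equals $\cot\phi-\cot\phi'$, where $\phi$ and $\phi'$ are the polar angles assigned to $x$ and $x'$. This inner product is symmetric and almost surely nonzero. For all large $M$, the point with the smaller angle has the smaller loss.

Almost surely, therefore, the transcript for all large $M$ equals that of a limiting game. In this game a duel between distinct points is decided by $\ell$ with probability $\delta$, and otherwise by a fresh fair coin.

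Let $P_0$ be the law of the transcript when fair coins decide all duels between distinct points. A duel between identical points has the same answer under every law. The chain rule gives $\KL(P_u\|P_0)\le\delta^2T=d/8$ in the limiting game, so $\E\ip u{\hat x}\le1/2$ there by Lemma~\ref{lem:info}. Average over the internal randomness and use bounded convergence. As $M\to\infty$, \eqref{eq:lower} tends to a limit of at least $\delta T/2=\sqrt{dT/32}$. Some finite $M$ thus gives at least $\sqrt{dT}/6$.

\textbf{The upper bound.}
Maintain $w_t\in\K$ and let $r=\tau=1/T$. Draw $x_t$ uniformly from $(1-r)w_t+\frac r2\B_d$, draw $Z_t\sim\mathcal N(0,I_d)$, and put $h_t=\frac{r\tau^2}{4d}Z_t/\norm{Z_t}$. Show $(x_t+h_t,x_t)$, let $o_t=1$ if the second point wins, and update
\[
w_{t+1}=\Pi_\K\big(w_t-D(dT)^{-1/2}\,o_tZ_t\big).
\]
By Lemma~\ref{lem:linear}, with probability at least $1-1/T$ this run equals the one with $o_t=\mathbf 1\{\ip{g_t}{Z_t}>0\}$. In that run, $o_tZ_t$ has conditional mean $g_t/\sqrt{2\pi}$ and second moment at most $d$.

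Telescoping $\norm{w_t-u}^2$ gives $\E\sum_t\Delta_t\le\sqrt{2\pi dT}$, where $\Delta_t=\ip{g_t}{w_t-u}/D$. As in the proof of Lemma~\ref{lem:selection}(ii), $\Delta_t\ge-r$, and each round costs at most $GD((\Delta_t)_++2\tau)$. The regret is at most $GD(\sqrt{2\pi dT}+4)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three-lower}]
Fix the learner's internal randomness. For the first claim, take $f_t=\ell$ and consider only the first $\lfloor d/9\rfloor$ rounds. Relative to uniform answers, their transcript has divergence at most $(d/9)\log3\le d/8$, so Lemma~\ref{lem:info} applies.

For the second claim, take $f_t=\ell$ and corrupt the first $C$ rounds by always returning the first position. Each of these rounds has mean regret $1$.

For the third claim, let lapses return a uniform position. Take $f_t=\ell$ with probability $\delta=\sqrt{d/(16T)}$, and $f_t=0$ otherwise. The law of each answer is obtained from $(2/3,1/6,1/6)$ by moving mass at most $\delta/2$ from the first position to one other. Its chi-squared divergence from that law, and hence its relative entropy, is at most $2\delta^2$. Lemma~\ref{lem:info} and \eqref{eq:lower} give regret at least $\delta T/2=\sqrt{2dN_T}/8$.
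\end{proof}

\section{Proofs for Arbitrary Losses}

\subsection{Proof of Theorem~\ref{thm:wins}}\label{app:wins}

\begin{proof}
Consider one block, with rounds numbered $1,\ldots,H$. Call round $t$ \emph{close} if $\Delta_t\le\epsilon/2$. This is determined by the history and $x_t$, before the Gaussians are drawn. Since $2\tau\le\epsilon/2$, Lemma~\ref{lem:selection}(ii) shows that each close round counts as a win. Let $W_t$ be the number of close rounds before round $t$. We first work in the idealized run.

Condition on the history and $x_t$. In a round that is not close, Lemma~\ref{lem:comparator} shows that $\Psi$ does not increase in expectation. In a close round it grows in expectation by a factor of at most $1+9\eta$, because $|\Delta_t|\le Q_t\norm{p_t}\le Q_t\Psi_t$. So $\Psi_te^{-9\eta W_t}$ is a nonnegative supermartingale with initial value at most $3$. With probability at least $7/8$,
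\begin{equation}\label{eq:ville}
\Psi_t\le24\,e^{9\eta W_t}\qquad\text{for all }t\le H.
\end{equation}

Call round $t$ \emph{wide} if $Q_t\ge e^{-10L}$. Define $\Gamma_t=\beta_t(A_t^\top A_t)^{-1}$, where $\beta_1=1$ and each update multiplies $\beta_t$ by $e^{-3000n\eta^2}$. There are at most $H\le12001\,nL/\eta$ updates, so $\beta_t\ge e^{-L}$. In a wide round, therefore, $\beta_tQ_t^2/2\ge e^{-22L}$.

Take $\zeta=1/(22L)$ in Lemma~\ref{lem:metric}(i). The potential $\tr[\Gamma_t^\zeta]$ starts at $n$ and never increases in conditional expectation. Since $\lambda=0$, a wide round has a faithful update with probability at least $\frac12\cdot\frac16$. In such a round the potential decreases in expectation by at least
\[
\frac1{12}\cdot\frac{\eta}{22L}\cdot\frac1e\ge\frac{\eta}{720L}.
\]
The expected number of wide rounds is thus at most $720nL/\eta\le H/16$. With probability at least $7/8$, fewer than $H/2$ rounds are wide.

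Suppose that both of these events hold and that $W_{H+1}\le L/\eta$. Then at least $H/2$ rounds are not close. By \eqref{eq:gap} and \eqref{eq:ville}, each of them has
\[
Q_t\ge\frac{\Delta_t}{\norm{p_t}}\ge\frac{\epsilon}{48\,e^{9L}}=e^{-10L}.
\]
All these rounds are wide, which is a contradiction. Hence $W_{H+1}>L/\eta$ with probability at least $3/4$ in the idealized run.

The real run differs with probability at most $H\tau^2\le1/4$. It therefore has at least $L/(2\eta)\ge H/(25000n)$ wins per block in expectation. An interval $I$ contains at least $|I|/H-2$ complete blocks, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

\begin{proof}
Translate the domain to $[0,2]^d$. Here $D=G=2\sqrt d$, so $\epsilon GD\le1/(2d)$. Let $m=\lceil\log_2d\rceil$ and $s=2\log(Bd)$. We may assume $s\le d$, since otherwise the claim is trivial. Draw $u\in\{0,1\}^d$ with independent coordinates of mean $s/d$.

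Let $\mathcal L$ consist of the zero function and the affine functions
\[
x\longmapsto1-\sum_{i\in E}x_i,\qquad E\subseteq\{1,\ldots,d\},\quad |E|\ge d/2.
\]
For a fixed $l\in\mathcal L$,
\begin{equation}\label{eq:dropped}
\Prob\big(l(u)>0\big)\le(1-s/d)^{d/2}\le e^{-s/2}=\frac1{Bd}.
\end{equation}
Define
\[
\psi(x)=\max_{l\in\mathcal L}l(x),\qquad \psi_u(x)=\max_{l\in\mathcal L:\ l(u)\le0}l(x).
\]
In round $t$, draw $m$ independent uniform indices $i_{t,1},\ldots,i_{t,m}$ and set
\[
f_t(x)=\psi_u(x)+\max_{j\le m}x_{i_{t,j}},\qquad f_t^0(x)=\psi(x)+\max_{j\le m}x_{i_{t,j}}.
\]
These functions are convex and $(\sqrt d+1)$-Lipschitz. Since $\psi_u(u)=0$, we have $f_t(u)=0$ except with probability at most $ms/d$.

For each $x$, fix a function $l_x\in\mathcal L$ attaining $\psi(x)$. The oracle uses $\nabla l_x$ as the subgradient of $\psi$ at $x$. Whenever $l_x(u)\le0$ we have $\psi_u(x)=\psi(x)$, and the oracle uses the same subgradient for $\psi_u$. The maximum over coordinates is treated by one fixed rule in both cases.

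Run the learner on $(f_t^0)$ and on $(f_t)$ with the same randomness. The points of the first run are independent of $u$. By \eqref{eq:dropped} and a union bound over these at most $B$ points, the two runs coincide except with probability $1/d$.

Let $x$ be the first point shown in round $t$ of the first run. It is independent of the indices drawn in that round. If at least $d/2$ coordinates of $x$ are at most $1/(2d)$, then $\psi(x)\ge1/2>1/(2d)$. Otherwise $\max_jx_{i_{t,j}}>1/(2d)$, except with probability at most $2^{-m}\le1/d$. In both cases, $\Prob\big(f_t^0(x)\le1/(2d)\big)\le1/d$.

A win in round $t$ requires that the runs differ, or that $f_t(u)\ne0$, or that $f_t^0(x)\le1/(2d)$. Its probability is at most $(ms+2)/d$. Sum over $t$, and fix $u$ and the indices so that the expected number of wins is at most its average.
\end{proof}

\end{document}
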